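\documentclass[letterpaper,12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\title{Universal Convergence of Nearest Neighbor Classification with Selective Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem*{cor}{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem*{azuma}{Azuma-Hoeffding Inequality}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\thmref}[1]{Theorem~\ref{#1}}
\newcommand{\secref}[1]{\S\ref{#1}}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\prpref}[1]{Proposition~\ref{#1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}

\begin{document}
\maketitle

\section{Introduction}
\label{sec:intro}

The \emph{nearest neighbor rule} classifies a point of a metric space by
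copying the label of the closest sample, or by holding a vote among the $m$
closest. When the samples are independent and identically distributed (iid),
it needs very little from the pattern it is learning. Cover and
Hart~\cite{cover-hart} analyzed it under a continuity hypothesis, and
Stone~\cite{stone} showed that in Euclidean space no hypothesis is needed: the
error tends to the Bayes risk for every distribution, provided that
$m \to \infty$ and $m/n \to 0$ as the number $n$ of samples grows. Devroye et
al.~\cite{dgkl} made the convergence almost sure.

The complete separable spaces in which Stone's theorem holds are now known to
be those of $\sigma$-finite Nagata dimension
\cite{preiss,assouad,cerou,pestov}. Almost sure convergence in these spaces is
known when $m/\log n \to \infty$ \cite{chaudhuri}, when there are no distance
ties, and when the dimension is zero \cite{kumari}.

If labels are costly, one would rather choose the samples. In the
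\emph{selective sampling} procedure of Joseph, Abu Bakr and Lugo~\cite{joseph},
the $n$th sample is the best of $\kappa(n)$ random candidates, as judged by a
heuristic. For three particular heuristics they prove convergence to the true
pattern whenever
\begin{equation}
  \label{eq:jal}
  \sum_{n=1}^\infty \rho^{\kappa(n)} = \infty
  \quad \textrm{for all } 0 < \rho \leq 1 .
\end{equation}
Their labels are noiseless, and their theorems apply only away from the
boundary between classes, which for a general measurable pattern can be the
whole space. They ask whether noise can be admitted, and which other heuristics
are valid.

Other work treats general sampling strategies. Dasgupta~\cite{dasgupta} and
Goetz and Tewari~\cite{goetz} secure convergence by mixing in occasional random
queries, assuming a negligible boundary or a continuous label distribution;
such mixing does not by itself protect the rule against noise \cite{goetz}.
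The results closest to ours concern adaptive processes that are uniformly
dominated by a reference measure. Dasgupta and So~\cite{dasgupta-so} prove that
the long-run mistake rate along such a process vanishes for every measurable
noiseless pattern, provided that the measure is \emph{upper doubling}, a
condition that excludes many measures even on the line. Bhattacharjee, So and
Dasgupta~\cite{bsd} prove online consistency with noisy labels for suitable
sequences $m_n$. These conclusions are about time averages of mistakes, rather
than the error of the classifier obtained after $n$ samples.

This paper determines exactly which schedules $\kappa$ give convergence for
\emph{every} heuristic and \emph{every} measurable pattern. Call $\kappa$
\emph{tight} if
\begin{equation}
  \label{eq:tight}
  \lim_{k \to \infty} \limsup_{n \to \infty}
  \frac{1}{n} \, \# \{ i \leq n : \kappa(i) > k \} = 0 .
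\end{equation}
Our main result, \thmref{thm:main}, applies to every probability measure on a
separable space of $\sigma$-finite Nagata dimension, in particular on
$\mathbb{R}^p$, and also to every upper doubling measure. If $\kappa$ is tight,
then Stone's theorem holds almost surely under every heuristic, and the
probability of exceeding the Bayes risk by a fixed amount is exponentially
small in $n$. For noiseless labels $m=1$ suffices. If $\kappa$ is not tight and
the measure is not purely atomic, then convergence fails for some heuristic and
some noiseless pattern.

There is also an exact answer with no geometric hypothesis. A schedule
preserves universal convergence in \emph{every} separable space where iid
sampling has it if and only if
\begin{equation}
  \label{eq:frugal}
  \sum_{i=1}^n \min(\kappa(i),n) = O(n)
\end{equation}
(\thmref{thm:general}). Finally, the method extends the theorem of Dasgupta and
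So, with ties broken at random, to all of the measures covered by the main
result, and to noisy labels under Stone's conditions on $m$ alone
(\thmref{thm:online}).

We fix the setting and show the necessity of tightness in \secref{sec:prelim}.
The convergence theorems are proved in \secref{sec:conv}, and \secref{sec:conc}
lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $(X,d)$ is a separable metric space with a Borel probability
measure $\mu$. The open and closed balls are $B_r(x)$ and $\bar{B}_r(x)$. The
set of labels $Y \supseteq \{0,1\}$ is countable, $e_y$ is the unit vector of
$\ell^2(Y)$ at $y$, and $\|\cdot\|$ is the norm of $\ell^2(Y)$. A
\emph{pattern} is any Borel map $\eta$ from $X$ to the probability vectors in
$\ell^2(Y)$. It is \emph{noiseless} if $\eta(x) = e_{f(x)}$ for some
$f : X \to Y$.

A \emph{sampling process} is a sequence $(z_i,y_i)$ in $X \times Y$, adapted to
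a filtration $(\F_i)$, with two properties. Given $\F_{i-1}$, the sample $z_i$
has a law $\nu_i = \gamma_i \mu$ whose density $\gamma_i$ is
\emph{predictable}, that is, jointly measurable with respect to $\F_{i-1}$ and
the Borel sets. Given $\F_{i-1}$ and $z_i$, the label $y_i$ has law
$\eta(z_i)$. We write $\bar\gamma_n = \frac1n \sum_{i \leq n} \gamma_i$.

In \emph{selective sampling} with schedule
$\kappa : \mathbb{Z}^+ \to \mathbb{Z}^+$, step $i$ runs as follows.
\begin{enumerate}
\item Draw $\kappa(i)$ iid candidates from $\mu$, independently of $\F_{i-1}$.
\item Let $z_i$ be the candidate named by the heuristic.
\item Draw $y_i$ from $\eta(z_i)$.
\end{enumerate}
A \emph{heuristic} is any measurable rule for the second step. It may be
randomized, and may depend on $i$, on the entire past, and on $\eta$. This
includes maximizing a score $\Phi$ with ties broken uniformly, as in
\cite{joseph}; a constant score gives iid sampling. The sample lies in a set
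$H$ if all candidates do, and only if some candidate does, so
\begin{equation}
  \label{eq:sandwich}
  \mu(H)^{\kappa(i)} \leq \nu_i(H) \leq \kappa(i) \mu(H) .
\end{equation}
The Radon-Nikodym theorem on the product space supplies a predictable density
$\gamma_i \leq \kappa(i)$. By approximation from a countable generating
algebra, \eqref{eq:sandwich} almost surely holds for all Borel $H$ at once.

To classify $x$ from $n$ samples, draw a fresh uniform vector
$\bu \in [0,1]^n$ and order the indices $i \leq n$ lexicographically by
$(d(x,z_i),u_i)$. The first $m$ are the \emph{neighbors} of $x$. Let
$\eta_{n,m}(x,\bu)$ be the average of $e_{y_i}$ over the neighbors; the
prediction $\zeta_{n,m}(x)$ is a label with the most votes. Put
\begin{equation*}
  \ell_{n,m}(x) = \int \| \eta_{n,m}(x,\bu) - \eta(x) \| \, d\bu \leq 2 ,
  \qquad
  R_{n,m} = \int \ell_{n,m} \, d\mu .
\end{equation*}
Given the samples, the probability of error at $x$ exceeds that of a Bayes
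classifier $f^*$ by at most $2\ell_{n,m}(x)$. Hence the excess over the Bayes
risk is at most $2R_{n,m}$. For a noiseless pattern, the probability of error
of $\zeta_{n,1}$ is exactly $R_{n,1}/\sqrt{2}$. A sequence
$1 \leq m_n \leq n$ is \emph{admissible} if $m_n/n \to 0$ and, unless the
pattern is noiseless, $m_n \to \infty$.

Our tail estimates come from the following classical result.

\begin{azuma}
  If each of $n$ martingale differences lies in an interval of length $b$
  determined by the past, then their sum exceeds $\lambda > 0$ with probability
  at most $\exp(-2\lambda^2/(nb^2))$.
\end{azuma}

\subsection{Neighborhoods of fixed mass}
\label{sec:prelim:mass}

As in \cite{dgkl,chaudhuri}, we measure neighborhoods by mass rather than by
radius. Define the \emph{rank}
\begin{equation*}
  q(x,z,u) = (1-u) \, \mu(B_{d(x,z)}(x)) + u \, \mu(\bar{B}_{d(x,z)}(x)) ,
\end{equation*}
and abbreviate $q_i = q(x,z_i,u_i)$. The ranks $q_i$ are nondecreasing along
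the ordering that defines the neighbors. If $z$ has law $\mu$ and $u$ is
independent and uniform, then $q(x,z,u)$ is uniform on $[0,1]$. For $0<t<1$ and
a finite measure $\sigma$, let
\begin{equation*}
  w_t(x,z) = \int_0^1 \one\{ q(x,z,u) \leq t \} \, du ,
  \qquad
  A_t\sigma(x) = \frac1t \int w_t(x,z) \, d\sigma(z) .
\end{equation*}
We write $A_t g$ for $A_t(g\mu)$, so that $A_t 1 = 1$.

Let $r_t(x) = \sup \{ r \geq 0 : \mu(B_r(x)) \leq t \}$. Then
$q(x,z,u) \leq t$ holds if $d(x,z) < r_t(x)$ and fails if $d(x,z) > r_t(x)$.
Thus $w_t(x,\cdot)$ is a convex combination of the indicators of the open and
closed balls of radius $r_t(x)$. As $t \downarrow 0$ we have
$r_t \downarrow 0$ on the support of $\mu$, which has full measure by
separability.

We say that $(X,d,\mu)$ has the \emph{density property} if
\begin{equation*}
  \lim_{t \to 0} \int_G A_t \one_{X-G} \, d\mu = 0
  \quad \textrm{for every Borel set } G .
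\end{equation*}
The next lemma is an integrated form of the known link between Lebesgue points
and nearest neighbors \cite{cerou,cesari}.

\begin{lem}
  \label{lem:iid}
  The density property holds iff, under iid sampling, $\Ex R_{n,1} \to 0$ for
  every Borel $f : X \to \{0,1\}$.
\end{lem}

\begin{proof}
  Let $G$ be either class, $x \in G$, and $1 \leq M < n$. An error at $x$
  occurs if exactly one sample has rank at most $1/n$ and it lies outside $G$.
  An error requires that no sample have rank at most $M/n$, or that some such
  sample lie outside $G$. Therefore
  \begin{equation*}
    e^{-1} A_{1/n} \one_{X-G}(x) \leq \Pr[\zeta_{n,1}(x) \neq f(x)]
    \leq e^{-M} + M A_{M/n} \one_{X-G}(x) .
  \end{equation*}
  Integrate over $G$. Since $w_t$ increases with $t$, we have
  $A_t \leq 2A_{1/n}$ for $1/(n+1) < t \leq 1/n$, and both implications follow.
\end{proof}

\subsection{Growing pools may fail}
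\label{sec:prelim:fail}

Condition \eqref{eq:jal} allows $\kappa(n)$ to tend slowly to infinity, and
such schedules are suggested in \cite{joseph}. None of them is safe for all
patterns and heuristics. As in Blanchard's example of online
inconsistency~\cite{blanchard}, the reason is that samples from a small set can
become the nearest neighbors of many other points.

\begin{prp}
  \label{prp:fail}
  Suppose that $\mu$ is not purely atomic and $\kappa$ is not tight. There are
  a Borel function $f : X \to \{0,1\}$ and a score $\Phi$, depending on the
  candidate alone, such that $\limsup \Ex R_{n,1} > 0$.
\end{prp}

\begin{proof}
  If the density property fails, take $\Phi$ constant and use \lemref{lem:iid}.
  Assume that it holds. Since $\kappa$ is not tight, there are $\theta>0$ and
  $2 \leq n_1 < n_2 < \cdots$ such that $\kappa(i) \geq 2^j$ for at least
  $\theta n_j$ indices $i \leq n_j$. Put $t_j = 1/n_j$.

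  Let $G_2$ be the complement of the set of atoms. For $l = 2,3,\ldots$ choose
  $H_l \subseteq G_l$ with $\mu(H_l) = 2^{-l}\mu(G_l)$ and
  \begin{equation}
    \label{eq:spread}
    \int | 2^l A_{t_j} \one_{H_l} - A_{t_j} \one_{G_l} | \, d\mu \leq 2^{-l}
    \quad \textrm{for all } j \leq l ,
  \end{equation}
  and set $G_{l+1} = G_l - H_l$. To see that the choice is possible, note that
  normalized $\mu$ is nonatomic on $G_l$, and so carries an infinite sequence
  of independent events of probability $2^{-l}$. By Bessel's inequality their
  indicators tend weakly in $L^2(\mu)$ to $2^{-l}\one_{G_l}$. Testing against
  $w_{t_j}(x,\cdot)$ and using dominated convergence in $x$, we find that all
  but finitely many of them satisfy \eqref{eq:spread}.

  Let $H = \bigcup_l H_l$ and $G = G_2 - H$, so that
  $\mu(G) \geq \mu(G_2)/2 > 0$. Take $f = \one_G$, with $\Phi = l$ on $H_l$ and
  $\Phi = 0$ off $H$. The samples are then independent. Fix $j$ and $x \in G$,
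  and let
  \begin{equation*}
    \alpha_i = \Pr[z_i \notin H,\ q_i \leq t_j] , \qquad
    \beta_i = \Pr[z_i \in H,\ q_i \leq t_j] .
  \end{equation*}
  Off $H$ we have $\gamma_i = \mu(X-H)^{\kappa(i)-1} \leq 1$, so
  $\alpha_i \leq t_j$. If $\kappa(i) \geq 2^j$, choose $l \geq j+2$ with
  $2^{l-2} \leq \kappa(i) < 2^{l-1}$. Then
  $\mu\{\Phi \geq l\} \leq 2^{1-l} < 1/\kappa(i)$, and so on $H_l$
  \begin{equation*}
    \gamma_i \geq \kappa(i) (1 - 1/\kappa(i))^{\kappa(i)-1}
    \geq \kappa(i)/e \geq 2^l/11 .
  \end{equation*}
  Since $G \subseteq G_l$, it follows that
  \begin{equation*}
    \beta_i \geq \frac{t_j}{11} \left( A_{t_j}\one_G(x) - \varphi_j(x) \right) ,
    \quad \textrm{where }
    \varphi_j = \sum_{l > j} | 2^l A_{t_j} \one_{H_l} - A_{t_j} \one_{G_l} | .
  \end{equation*}
  Now $\int \varphi_j \, d\mu \leq 2^{-j}$, and $A_{t_j}\one_G \to 1$ in
  measure on $G$. So for large $j$ we have
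  $\sum_{i \leq n_j} \beta_i \geq \theta/22$ for all $x$ in a subset of $G$ of
  measure at least $\mu(G)/2$.

  Such an $x$ is misclassified at time $n_j$ if there are samples of rank at
  most $t_j$ and all of them lie in $H$. With products over $i \leq n_j$, this
  event has probability
  \begin{equation*}
    \prod (1-\alpha_i) - \prod (1-\alpha_i-\beta_i)
    \geq \prod (1-\alpha_i) \cdot \Big( 1 - \prod (1-\beta_i) \Big)
    \geq \frac{1 - e^{-\theta/22}}{4} .
  \end{equation*}
  The bound does not depend on $j$, which proves the proposition.
\end{proof}

\begin{rem}
  The pointwise theorems of \cite{joseph} hold for every heuristic, by the
  argument in Remark~1 of that paper. Under \eqref{eq:jal}, inequality
  \eqref{eq:sandwich} and the conditional Borel-Cantelli lemma put infinitely
  many samples in each ball of positive measure. So $\zeta_{n,1}(x) \to f(x)$
  almost surely at each point of the support near which $f = f(x)$ almost
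  everywhere. \prpref{prp:fail} shows that \eqref{eq:jal} no longer suffices
  once this hypothesis on $f$ is dropped.
\end{rem}

\section{Selective sampling with arbitrary heuristics}
\label{sec:conv}

We first bound the error in an arbitrary space, after setting aside some
exceptional samples. Each convergence theorem then follows by limiting the
influence of those samples, a theme that is also central to
\cite{dasgupta-so}.

\subsection{The basic error bound}
\label{sec:conv:bound}

Altering one sample of an adaptive process can alter all later ones, so the
bounded differences argument used for iid samples is not available. In its
place we use a potential function that controls a family of martingales, one
for each query.

\begin{lem}
  \label{lem:mart}
  For $i \leq n$, let $\Delta_i(x,u)$ be a bounded random function on
  $X \times [0,1]$ with values in a separable Hilbert space, jointly measurable
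  with respect to $\F_i$ and the Borel sets. Suppose that
  $\Ex[ \int \Delta_i(x,u) \, du \mid \F_{i-1} ] = 0$ for each $x$, and that
  for constants $b,V > 0$, almost surely,
  \begin{equation*}
    \iint \|\Delta_i\| \, du \, d\mu \leq b , \qquad
    \sum_{i=1}^n \Ex\Big[ \iint \|\Delta_i\|^2 \, du \, d\mu
    \Bigm| \F_{i-1} \Big] \leq V .
  \end{equation*}
  Then for $\lambda>0$, with probability at least
  $1 - \exp(-\lambda^2/(2nb^2))$,
  \begin{equation*}
    \iint \Big\| \sum_{i=1}^n \Delta_i(x,u_i) \Big\| \, d\bu \, d\mu(x)
    \leq 2\sqrt{V} + \lambda .
  \end{equation*}
\end{lem}

\begin{proof}
  Let $S_i = \sum_{j \leq i} \Delta_j(x,u_j)$ and
  $\Psi_i = \iint (V + \|S_i\|^2)^{1/2} \, d\bu \, d\mu$. Then
  $\Psi_0 = \sqrt{V}$ and $|\Psi_i - \Psi_{i-1}| \leq b$. Write
  $v_i(x) = \Ex[ \int \|\Delta_i(x,u)\|^2 du \mid \F_{i-1}]$. As $S_{i-1}$ does
  not involve $u_i$, the cross term in $\|S_{i-1} + \Delta_i\|^2$ averages to
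  zero, and Jensen's inequality gives
  \begin{equation*}
    \Ex[\Psi_i \mid \F_{i-1}]
    \leq \iint (V + \|S_{i-1}\|^2 + v_i)^{1/2} \, d\bu \, d\mu
    \leq \Psi_{i-1} + \frac{1}{2\sqrt{V}} \int v_i \, d\mu .
  \end{equation*}
  Hence $\Psi_n \leq \frac32 \sqrt{V} +
  \sum_i (\Psi_i - \Ex[\Psi_i \mid \F_{i-1}])$. Apply the Azuma-Hoeffding
  Inequality with intervals of length $2b$.
\end{proof}

The set of queries that a sample at $z$ can influence is measured by
\begin{equation*}
  h_t(z) = \int w_t(x,z) \, d\mu(x) , \qquad \textrm{for which} \quad
  \int h_t \, d\mu = t .
\end{equation*}
In the absence of ties, $h_t/t$ is the fixed-mass density studied in
\cite{gpww}. Arguments in the style of Stone bound it uniformly; we instead set
aside the samples at which it is large.

Several statements below concern the range $m \leq cn$, which forces
$n \geq 1/c$. By decreasing $c$ we may therefore make $n$ as large and $m/n$ as
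small as we wish, and may replace a bound $C'e^{-c'n}$ by $e^{-cn}$.

\begin{prp}
  \label{prp:bound}
  Fix a pattern, numbers $\epsilon,\delta \in (0,1)$, $L \geq 1$ and
  $\theta \in (0,\epsilon]$, and put $M = 128/(\delta\epsilon^2)$. There are
  $c \in (0,1/M)$ and $m_0$, with $m_0=1$ for a noiseless pattern, such that
  whenever $m_0 \leq m \leq cn$ there is a nonrandom Borel set $E$ with
  $\mu(X-E) \leq \theta$ and the following property.

  For any sampling process and any predictable sets $E_i \subseteq E$, put
  \begin{equation*}
    t = \frac{Mm}{n} , \qquad
    g = \frac1n \sum_{i=1}^n \gamma_i \one_{E_i} , \qquad
    \sigma(H) = \frac1n \, \#\{ i \leq n : z_i \in H - E_i \} .
  \end{equation*}
  If $g \leq L$ almost surely, then with probability at least $1-e^{-cn}$,
  \begin{equation}
    \label{eq:bound}
    \int_{\{A_t g \geq \delta\}} \ell_{n,m} \, d\mu
    \leq 10\epsilon + 2 \int \min(1, M A_t\sigma) \, d\mu .
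  \end{equation}
\end{prp}

It matters that $M$ does not depend on $L$ or $\theta$, since these will be
chosen in terms of $M$.

\begin{proof}
  By Lusin's theorem, $\eta$ is continuous on a closed set $F$ with
  $\mu(X-F) \leq \theta/2$. The function
  $\omega_r(x) = \sup\{ \|\eta(z)-\eta(x)\| : z \in F \cap B_r(x) \}$ is lower
  semicontinuous on $F$ and tends to zero with $r$. Choose $r$ and then $c$ so
  small that
  \begin{equation*}
    G = \{ x \in F : \omega_r(x) \leq \epsilon,\ r_{Mc}(x) < r \}
  \end{equation*}
  has $\mu(X-G) \leq \epsilon$. Let $D = 2/\theta$ and
  $E = \{ z \in F : h_t(z) \leq Dt \}$. Markov's inequality gives
  $\mu(X-E) \leq \theta$.

  Let $a_i = \one\{z_i \in E_i\}$. For an interval $I \subseteq [0,t]$, put
  \begin{equation*}
    \chi_i^I(x,u) = a_i \one\{ q(x,z_i,u) \in I \} , \qquad
    p_i^I(x) = \int_{E_i} \int_0^1 \one\{ q(x,z,u) \in I \} \, du \, d\nu_i(z) .
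  \end{equation*}
  Thus $p_i^I$ is the conditional mean of $\int \chi_i^I du$. By the definition
  of $E$, both $\iint \chi_i^I \, du \, d\mu$ and $\int p_i^I \, d\mu$ are at
  most $Dt$. Moreover
  \begin{equation}
    \label{eq:comp}
    \sum_i p_i^I \leq Ln|I| , \qquad \sum_i p_i^{[0,t]} = Mm \, A_t g .
  \end{equation}
  We shall apply \lemref{lem:mart} a bounded number of times, always with
  $b = 2Dt = 2DMm/n$ and with $\lambda$ a fixed multiple of $m$. Each
  application fails with probability at most $e^{-c'n}$, where $c'>0$ depends
  only on $\epsilon,\delta,L,\theta$. We work on the event that none fails.

  \emph{Counting nearby samples.} Call $(x,\bu)$ \emph{full} if at least $m$
  indices have $q_i \leq t$. Take $I = [0,t]$,
  $\Lambda = \delta Mm = 128m/\epsilon^2$, and
  \begin{equation*}
    \Delta_i = (\chi_i^I - p_i^I) \,
    \one\Big\{ \sum_{j<i} p_j^I < \Lambda \Big\} .
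  \end{equation*}
  For each $x$ the conditional variances add up to at most $\Lambda+1$, so we
  may use $V = 2\Lambda$. Then $2\sqrt{V} \leq \epsilon\Lambda/4$, and
  $\lambda = \epsilon\Lambda/4$ yields
  $\iint |\sum_i \Delta_i| \leq \epsilon\Lambda/2$. If $A_t g(x) \geq \delta$
  and $(x,\bu)$ is not full, then \eqref{eq:comp} gives
  $\sum_i \Delta_i \leq m - \Lambda \leq -\Lambda/2$. These pairs therefore have
  measure at most $\epsilon$.

  \emph{Averaging the noise.} Let $N = N(x,\bu)$ be the set of neighbors, and
  $\xi_i = e_{y_i} - \eta(z_i)$. We claim that
  \begin{equation}
    \label{eq:noise}
    \iint_{\textrm{full}} \Big\| \sum_{i \in N} a_i \xi_i \Big\| \, d\bu \, d\mu
    \leq 5 \epsilon m .
  \end{equation}
  For a noiseless pattern $\xi_i = 0$ and there is nothing to prove. In general
  $\|\xi_i\| \leq 2$, and given $\F_{i-1}$ and $z_i$, the vector $\xi_i$ has
  mean zero and mean square norm at most one. Partition $[0,t]$ into
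  $J = \lceil LM/\epsilon \rceil$ intervals of equal length. For each of these
  intervals $I$ we have $\sum_i p_i^I \leq \epsilon m$ by \eqref{eq:comp}. Apply
  \lemref{lem:mart} with $V=m$ and $\lambda = \epsilon m/(2J)$ to the sums
  \begin{equation*}
    S^I = \sum_i (\chi_i^I(x,u_i) - p_i^I(x)) , \qquad
    T^I = \sum_i \chi_i^I(x,u_i) \, \xi_i .
  \end{equation*}
  If $m \geq m_0 = \lceil (4J/\epsilon)^2 \rceil$, both $\iint |S^I|$ and
  $\iint \|T^I\|$ are at most $\epsilon m/J$.

  For a full pair, the rank of the $m$th neighbor lies in one of the intervals,
  say $I'$. Every index with rank to the left of $I'$ belongs to $N$, and no
  index with rank to the right does. At most $\epsilon m + |S^{I'}|$ indices
  with $a_i=1$ have rank in $I'$. Hence
  \begin{equation*}
    \Big\| \sum_{i \in N} a_i \xi_i \Big\|
    \leq \sum_I \|T^I\| + 2\epsilon m + 2\sum_I |S^I| ,
  \end{equation*}
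  and integration gives \eqref{eq:noise}.

  \emph{Collecting terms.} We have
  \begin{equation*}
    \eta_{n,m}(x,\bu) - \eta(x) = \frac1m \sum_{i \in N}
    \Big[ a_i (\eta(z_i) - \eta(x)) + a_i \xi_i
    + (1-a_i)(e_{y_i} - \eta(x)) \Big] .
  \end{equation*}
  Suppose $x \in G$ and $(x,\bu)$ is full. Every neighbor has $q_i \leq t$, and
  so lies in $B_r(x)$. The first terms thus contribute at most $\epsilon$ in
  norm. The third terms contribute at most
  \begin{equation*}
    2 \min\Big( 1, \frac1m \sum_{i=1}^n (1-a_i) \one\{q_i \leq t\} \Big) ,
  \end{equation*}
  whose integral in $\bu$ is at most $2\min(1, MA_t\sigma(x))$ by concavity.
  The second terms contribute at most $5\epsilon$ to the left side of
  \eqref{eq:bound}, by \eqref{eq:noise}. The points outside $G$ and the pairs
  that are not full contribute at most $2\epsilon$ each. The sum is
  \eqref{eq:bound}.
\end{proof}

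\subsection{Tame spaces}
\label{sec:conv:tame}

To use \eqref{eq:bound} we need $A_t\sigma$ to be small and $A_t g$ not to be.
Call $(X,d,\mu)$ \emph{tame} if for every $\epsilon>0$ there are $C \geq 1$ and
$t_0>0$ with the following property: for each $t \leq t_0$ there is a Borel set
$K$ with $\mu(X-K) \leq \epsilon$ such that
\begin{align}
  \mu\{ x \in K : A_t\sigma(x) > \lambda \} &\leq C\sigma(X)/\lambda ,
  \label{eq:T1} \\
  \sigma\{ x \in K : A_t\sigma(x) < \lambda \} &\leq C\lambda
  \label{eq:T2}
\end{align}
for all finite Borel measures $\sigma$ and all $\lambda>0$.

Recall that $X$ has \emph{$\sigma$-finite Nagata dimension} if it is a union of
closed sets $X_1,X_2,\ldots$, for each of which there are $s_j>0$ and
$D_j<\infty$ as follows: any finite family of closed balls with centers in
$X_j$ and radii less than $s_j$ has a subfamily that covers all the centers and
covers no point of $X$ more than $D_j$ times. Requiring the $X_j$ to be closed
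is no restriction, and finite-dimensional normed spaces and ultrametric spaces
are examples \cite{collins}. The first part of the next lemma adapts the
covering argument behind the differentiation theorem for these spaces
\cite{preiss,assouad}.

\begin{lem}
  \label{lem:tame}
  The space $(X,d,\mu)$ is tame in each of the following cases:
  \begin{enumerate}
  \item $X$ has $\sigma$-finite Nagata dimension, and $\mu$ is arbitrary;
  \item for some $p,c_0>0$, all balls satisfy $\mu(B_r(x)) \leq c_0 r^p$, and
    each bounded set can be covered by $O(r^{-p})$ balls of radius $r$ as
    $r \to 0$.
  \end{enumerate}
\end{lem}

The second case includes the upper doubling spaces of \cite{dasgupta-so}, in
which $\mu(B_r(x)) \leq c_0 r^p$ and each ball is covered by $2^p$ balls of half
its radius.

\begin{proof}
  In the first case, choose $k$ so that $X_1 \cup \cdots \cup X_k$ has measure
  at least $1-\epsilon/2$, and let $s = \min_{j \leq k} s_j$. For small $t_0$,
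  the set $K$ of points of this union with $r_{t_0} < s$ has measure at least
  $1-\epsilon$. We claim that for $t \leq t_0$, $j \leq k$ and finite measures
  $\alpha,\beta$, the set
  \begin{equation*}
    W = \{ x \in K \cap X_j : A_t\alpha(x) < A_t\beta(x) \}
  \end{equation*}
  has $\alpha(W) \leq D_j\beta(X)$. Taking $(\alpha,\beta)$ to be
  $(\lambda\mu,\sigma)$ and then $(\sigma,\lambda\mu)$ gives \eqref{eq:T1} and
  \eqref{eq:T2}, with $C = D_1 + \cdots + D_k$.

  If $x \in W$, then either the open or the closed ball of radius $r_t(x)$ has
  smaller measure under $\alpha$ than under $\beta$. By continuity of measure,
  there are $0<r<s$ and $\tau>0$ with
  $\alpha(\bar{B}_{r+\tau}(x)) < \beta(\bar{B}_r(x))$. Let $W_\tau$ consist of
  the points of $W$ for which a given $\tau$ works. Take a dense sequence
  $x_1,x_2,\ldots$ in $W_\tau$, with associated radii $r_1,r_2,\ldots$. From
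  the first $n$ balls $\bar{B}_{r_i}(x_i)$, select a subfamily as in the
  definition of Nagata dimension. When their radii are increased by $\tau$, the
  selected balls cover $\bigcup_{i \leq n} B_\tau(x_i)$, so this union has
  $\alpha$-measure at most $D_j\beta(X)$. Letting $n \to \infty$ bounds the
  outer measure of $W_\tau$ by $D_j\beta(X)$. The claim follows because
  $W_\tau$ increases to $W$ as $\tau \downarrow 0$.

  In the second case, take a ball $K_0$ with $\mu(X-K_0) \leq \epsilon/2$. For
  $r \leq 1$ it can be partitioned into at most $C_0 r^{-p}$ Borel sets of
  diameter less than $r$. A part that contains $x$ lies inside $B_r(x)$, so for
  all $\sigma$ and $v>0$,
  \begin{equation}
    \label{eq:cover}
    \sigma\{ x \in K_0 : \sigma(B_r(x)) \leq v \} \leq C_0 r^{-p} v .
  \end{equation}
  Let $t$ be so small that $r = (t/c_0)^{1/p}$ and
  $s = (2C_0 t/\epsilon)^{1/p}$ are at most one. Since $r \leq r_t(x)$, we have
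  $\sigma(B_r(x)) \leq tA_t\sigma(x)$, and \eqref{eq:cover} with $v = \lambda t$
  gives \eqref{eq:T2} on $K_0$ with constant $C_0c_0$. By \eqref{eq:cover}
  again, $K = \{ x \in K_0 : \mu(B_s(x)) > t \}$ has measure at least
  $1-\epsilon$. For $x \in K$, the function $w_t(x,\cdot)$ vanishes outside
  $B_s(x)$. Hence
  \begin{equation*}
    \int_K A_t\sigma \, d\mu \leq \frac1t \int \mu(B_s(z)) \, d\sigma(z)
    \leq \frac{2C_0c_0}{\epsilon} \, \sigma(X) ,
  \end{equation*}
  and Markov's inequality gives \eqref{eq:T1}.
\end{proof}

A sampling process is \emph{dominated on average} if for every $\rho>0$ there
is a constant $L = L(\rho) \geq 1$ such that, almost surely,
\begin{equation}
  \label{eq:dom}
  \frac1n \sum_{i=1}^n \nu_i\{ \gamma_i > L \} \leq \rho
  \quad \textrm{for all } n \geq L .
\end{equation}
Such a process may neglect part of the space. We show that it learns the
pattern on the remainder.

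\begin{prp}
  \label{prp:dom}
  Consider a process that is dominated on average in a tame space. For every
  pattern and every $\epsilon \in (0,1)$ there are $c>0$ and $m_0$, with
  $m_0=1$ for a noiseless pattern, such that
  \begin{equation*}
    \Pr\Big[ \int_{\{\bar\gamma_n \geq \epsilon\}} \ell_{n,m} \, d\mu
    > 22\epsilon \Big] \leq e^{-cn}
    \quad \textrm{whenever } m_0 \leq m \leq cn .
  \end{equation*}
  The constants depend on the process only through the function $L(\cdot)$.
\end{prp}

\begin{proof}
  Take $C$ and $t_0$ from the definition of tameness, and set, in this order,
  \begin{equation*}
    \delta = \frac{\epsilon^2}{2C} , \quad
    M = \frac{128}{\delta\epsilon^2} , \quad
    \rho = \frac{\epsilon^2}{4CM} , \quad
    L = L(\rho) , \quad
    \theta = \frac{\rho}{L} .
  \end{equation*}
  Apply \prpref{prp:bound} with $E_i = E \cap \{\gamma_i \leq L\}$, taking $c$
  so small that $n \geq L$ and $t \leq t_0$. Let $K$ be the set that tameness
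  provides for $t$. By \eqref{eq:dom},
  \begin{equation}
    \label{eq:lost}
    \int (\bar\gamma_n - g) \, d\mu = \frac1n \sum_{i=1}^n \nu_i(X-E_i)
    \leq \rho + L\theta = 2\rho .
  \end{equation}
  The Azuma-Hoeffding Inequality now shows that $\sigma(X) \leq 4\rho$, except
  with probability at most $e^{-8\rho^2 n}$. In that case \eqref{eq:T1} gives
  $\mu\{ x \in K : MA_t\sigma > \epsilon \} \leq \epsilon$. Hence
  $\int \min(1,MA_t\sigma) \, d\mu \leq 3\epsilon$, and the right side of
  \eqref{eq:bound} is at most $16\epsilon$.

  It remains to consider the set
  $\{ \bar\gamma_n \geq \epsilon,\ A_t g < \delta \}$. It is covered by
  \begin{equation*}
    X-K , \qquad \{ \bar\gamma_n - g \geq \epsilon/2 \} , \qquad
    \{ x \in K : g \geq \epsilon/2,\ A_t g < \delta \} .
  \end{equation*}
  The second set has measure at most $4\rho/\epsilon \leq \epsilon$ by
  \eqref{eq:lost}. The third has measure at most $2C\delta/\epsilon = \epsilon$,
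  by \eqref{eq:T2} applied to $g\mu$. Since $\ell_{n,m} \leq 2$, the three sets
  add at most $6\epsilon$ to the integral.
\end{proof}

We can now prove the main theorem.

\begin{thm}
  \label{thm:main}
  Let $(X,d,\mu)$ be tame. If $\kappa$ is tight, then for every pattern and
  every $\epsilon>0$ there are $c>0$ and $m_0$, with $m_0=1$ for a noiseless
  pattern, such that under every heuristic
  \begin{equation*}
    \Pr[ R_{n,m} > \epsilon ] \leq e^{-cn}
    \quad \textrm{whenever } m_0 \leq m \leq cn .
  \end{equation*}
  Conversely, if $\mu$ is not purely atomic and $R_{n,1} \to 0$ in probability
  for every heuristic and every Borel $f : X \to \{0,1\}$, then $\kappa$ is
  tight.
\end{thm}

\begin{proof}
  Let $\kappa$ be tight. Since
  $\nu_i\{\gamma_i > L\} \leq \one\{\kappa(i) > L\}$, the process is dominated
  on average, with $L(\cdot)$ depending on $\kappa$ alone. There is also a $k$
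  such that, for large $n$, at least half of the indices $i \leq n$ have
  $\kappa(i) \leq k$. For $H = \{ \bar\gamma_n < \epsilon' \}$, the lower bound
  in \eqref{eq:sandwich} gives
  \begin{equation*}
    \epsilon' \geq \int_H \bar\gamma_n \, d\mu \geq \tfrac12 \mu(H)^k .
  \end{equation*}
  By \prpref{prp:dom}, we have
  $R_{n,m} \leq 22\epsilon' + 2(2\epsilon')^{1/k}$ with probability at least
  $1-e^{-cn}$. This is less than $\epsilon$ for small $\epsilon'$. The converse
  is \prpref{prp:fail}, since $R_{n,1}$ is bounded.
\end{proof}

\begin{cor}
  Suppose the space is tame and $\kappa$ is tight. For every pattern and every
  heuristic, almost surely $R_{n,m_n} \to 0$ for all admissible sequences
  $(m_n)$. In particular, the probability of error given the samples converges
  almost surely to the Bayes risk.
\end{cor}

\begin{proof}
  Take a union bound over $m$, and apply the Borel-Cantelli lemma to
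  $\sum_n ne^{-cn}$ for each rational $\epsilon>0$.
\end{proof}

\begin{rem}
  Pestov~\cite{pestov} proves that a complete separable space that is not of
  $\sigma$-finite Nagata dimension carries a measure and a noiseless pattern
  for which the rule with $m=1$ fails under iid sampling. Among complete
  separable spaces, then, the corollary holds for every $\mu$ exactly when the
  Nagata dimension is $\sigma$-finite.
\end{rem}

\begin{rem}
  For $\kappa = 1$ the corollary gives almost sure convergence under iid
  sampling in all these spaces, with ties allowed and with $m_n \to \infty$
  arbitrarily slowly. Our error is averaged over tie-breaking variables drawn
  afresh for each query. If one sequence of them is fixed for all time, almost
  sure convergence can fail even on a one-point space \cite{kumari}.
\end{rem}

\subsection{General metric spaces}
\label{sec:conv:general}

By \lemref{lem:iid}, the density property is necessary for convergence under
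all heuristics. We now determine the schedules for which it is always
sufficient. The following lemma takes the place of tameness.

\begin{lem}
  \label{lem:small}
  In every space, $\sup_z h_t(z) \to 0$ as $t \to 0$. If the density property
  holds, then for every $\epsilon>0$ there is $\rho(\epsilon) \in (0,1)$ such
  that $\int A_t \one_H \, d\mu \leq \epsilon$ whenever $t$ and $\mu(H)$ are at
  most $\rho(\epsilon)$.
\end{lem}

\begin{proof}
  Let $\mu_c$ be the nonatomic part of $\mu$. If $x$ is an atom, then
  $q(x,z,u) \geq u\mu\{x\}$, so $w_t(x,z) \leq t/\mu\{x\}$. For any $r>0$,
  therefore,
  \begin{equation*}
    h_t(z) \leq \sum_{\textrm{atoms } x} \min(\mu\{x\},t)
    + \mu\{ r_t \geq r \} + \mu_c(B_r(z)) .
  \end{equation*}
  The first two terms tend to zero with $t$. The square of the last is at most
  $(\mu_c \times \mu_c)\{ (x,x') : d(x,x') < 2r \}$, which does not depend on
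  $z$ and tends to zero with $r$.

  If the second claim fails, there are $t_j \to 0$ and sets $H_j$, $j \geq 1$,
  with $\mu(H_j) \leq 2^{-j-1}\epsilon$ and
  $\int A_{t_j}\one_{H_j} \, d\mu > \epsilon$. Their union $H$ has measure at
  most $\epsilon/2$. As $A_t\one_H \leq 1$, we obtain
  $\int_{X-H} A_{t_j}\one_H \, d\mu > \epsilon/2$ for all $j$, contrary to the
  density property.
\end{proof}

\begin{thm}
  \label{thm:general}
  Suppose $\kappa$ satisfies \eqref{eq:frugal} and $(X,d,\mu)$ has the density
  property. Then $\Ex R_{n,m_n} \to 0$ for every pattern, every heuristic and
  every admissible $(m_n)$.

  Conversely, if $\kappa$ violates \eqref{eq:frugal}, then there are a compact
  space with the density property, a Borel $f : X \to \{0,1\}$ and a heuristic
  such that $\limsup \Ex R_{n,1} > 0$.
\end{thm}

\begin{proof}
  Suppose $\sum_{i \leq n} \min(\kappa(i),n) \leq Ln$ for all $n$, and let
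  $n > 2L$. Among the indices $i \leq n$, at most $L$ have $\kappa(i) > n$, and
  at least half have $\kappa(i) \leq 2L$. Given $\epsilon \in (0,1)$, use the
  function $\rho$ of \lemref{lem:small} to set
  \begin{equation*}
    \delta = \frac14 \Big( \frac{\rho(\epsilon)}{2} \Big)^{2L} , \qquad
    M = \frac{128}{\delta\epsilon^2} , \qquad
    \theta = \min\Big( \epsilon, \frac{\rho(\epsilon)}{2},
    \rho\Big(\frac{\epsilon}{LM}\Big) \Big) .
  \end{equation*}
  For large $n$, apply \prpref{prp:bound} with $m = m_n$, taking $E_i = E$ if
  $\kappa(i) \leq n$ and $E_i = \emptyset$ otherwise. Then $g \leq L$, and
  $t \to 0$ as $n \to \infty$.

  By \eqref{eq:sandwich}, the set $H = E \cap \{g < 2\delta\}$ satisfies
  $2\delta \geq \int_H g \, d\mu \geq \frac12 \mu(H)^{2L}$. So
  $\mu(H) \leq \rho(\epsilon)/2$, and $H' = \{ g < 2\delta \}$ has measure at
  most $\rho(\epsilon)$. Since $A_t g \geq 2\delta(1 - A_t\one_{H'})$, for large
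  $n$ we have
  \begin{equation*}
    \mu\{ A_t g < \delta \} \leq \mu\{ A_t\one_{H'} > 1/2 \} \leq 2\epsilon .
  \end{equation*}
  Separating the indices with $\kappa(i) \leq n$ from the others, we also have
  \begin{equation*}
    \Ex \int MA_t\sigma \, d\mu
    \leq LM \int A_t\one_{X-E} \, d\mu + \frac{L}{m} \sup_z h_t(z)
    \leq 2\epsilon
  \end{equation*}
  for large $n$. Now \eqref{eq:bound} gives
  $\Ex R_{n,m_n} \leq 18\epsilon + 2e^{-cn}$, which proves the first assertion.

  For the converse we use light atoms that lie close to many points, a device
  familiar from counterexamples for iid sampling \cite{cerou,pestov}. Ours are
  light enough that iid sampling is unharmed. Take a rooted tree in which each
  vertex of depth $j-1$ has $b_j$ children, joined to it by edges of length
  $2 \cdot 3^{-j}$. The integers $2 \leq b_1 \leq b_2 \leq \cdots$ will be
  chosen below; let $P_j = b_1 \cdots b_j$ and $P_0=1$. Let $X$ be the
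  completion of the vertex set in the path metric. It is compact, and consists
  of the vertices and the ends of the tree. Let $\mu'$ be the uniform
  probability on the ends plus a mass $2^{-j}/P_j$ at each vertex of depth
  $j-1$, for all $j \geq 1$. Then $1 \leq \mu'(X) \leq 2$, and we put
  $\mu = \mu'/\mu'(X)$.

  We first check the density property. For an end $x$, let $T_j(x)$ consist of
  its ancestor of depth $j$ and all vertices and ends below that ancestor.
  Given a small ball about $x$, let $j$ be least such that the ball contains
  $T_j(x)$. All of $T_{j-1}(x)$ lies within $2 \cdot 3^{1-j}$ of $x$, so the
  ball contains no point at that distance or more. It therefore consists of the
  ends in $T_j(x)$, which have $\mu'$-mass $1/P_j$, and some vertices of
  $T_{j-1}(x)$, which have $\mu'$-mass at most
  \begin{equation*}
    \sum_{l \geq j} \frac{P_{l-1}}{P_{j-1}} \cdot \frac{2^{-l}}{P_l}
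    \leq \frac{2^{1-j}}{P_j} .
  \end{equation*}
  By the martingale convergence theorem, for almost every end $x$ in a Borel
  set $G$, the proportion of $X-G$ in balls about $x$ tends to zero with the
  radius. The same holds at the vertices in $G$, which are isolated atoms. So
  $A_t\one_{X-G} \to 0$ almost everywhere on $G$, as required.

  Now let $n_0=0$. Since \eqref{eq:frugal} fails, we can recursively choose
  $n_j > \max(n_{j-1},P_{j-1})$ so large that
  $b_j = \lceil 2n_j/P_{j-1} \rceil$ is no smaller than its predecessors and
  \begin{equation*}
    \sum_{n_{j-1} < i \leq n_j} \min(\kappa(i),n_j) \geq P_{j-1} (4^j+1) n_j .
  \end{equation*}
  Then $2n_j \leq P_j \leq 3n_j$. Each term of the sum is at most $n_j$, so
  these steps contain $P_{j-1}$ disjoint blocks, each with at least $4^j n_j$
  candidates in all. Assign one block to each vertex $v$ of depth $j-1$, and
  during that block select $v$ whenever it is a candidate. Since
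  $\mu\{v\} \geq 2^{-j}/(6n_j)$, the vertex is missed with probability at most
  $\exp(-2^j/6)$.

  Let $f$ be the indicator of the ends. At time $n_j$, at least half of the
  $P_j$ sets $T_j(x)$ contain no sample. If $x$ is an end in such a set and its
  ancestor of depth $j-1$ has been sampled, then that ancestor is its nearest
  neighbor and $x$ is misclassified. Hence
  $\Ex R_{n_j,1} \geq \frac12 \big( \frac12 - \exp(-2^j/6) \big)$.
\end{proof}

\begin{rem}
  Condition \eqref{eq:frugal} implies \eqref{eq:tight}, which implies
  \eqref{eq:jal}, and neither implication can be reversed. The schedule with
  $\kappa(n)=n$ on the perfect squares and $\kappa(n)=1$ elsewhere is tight but
  violates \eqref{eq:frugal}. Tameness therefore cannot be weakened to the
  density property in \thmref{thm:main}. A schedule growing like $\log\log n$
  satisfies \eqref{eq:jal} but is not tight.
\end{rem}

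\subsection{The online rule}
\label{sec:conv:online}

In the online setting the rule is tested on the next sample rather than on a
point drawn from $\mu$. We assume that the tie-breaking variables used to
classify $z_{n+1}$ are independent of $(\F_n,z_{n+1},y_{n+1})$, and include
them in $\F_{n+1}$.

A process is \emph{uniformly dominated} \cite{dasgupta-so} if $\nu_i(H)$ tends
to zero with $\mu(H)$, uniformly in $i$ and in the past. Because
$\mu\{\gamma_i > L\} \leq 1/L$, every such process is dominated on average.

\begin{thm}
  \label{thm:online}
  Consider a process that is dominated on average in a tame space. For every
  pattern and every admissible $(m_n)$, almost surely
  \begin{equation*}
    \frac1N \sum_{n=1}^N \Big( \one\{ \zeta_{n,m_n}(z_{n+1}) \neq y_{n+1} \}
    - \one\{ f^*(z_{n+1}) \neq y_{n+1} \} \Big) \to 0 .
  \end{equation*}
\end{thm}

\begin{proof}
  Write $\ell_n = \ell_{n,m_n}$. Given $\F_n$, the $n$th summand has mean
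  between $0$ and $2\int \ell_n \, d\nu_{n+1}$. By the strong law for bounded
  martingale differences, it suffices to show that the averages of these
  integrals tend to zero. Fix $\rho>0$, $L = L(\rho)$ and $\epsilon \in (0,1)$.
  Then
  \begin{equation*}
    \int \ell_n \, d\nu_{n+1} \leq 2\nu_{n+1}\{\gamma_{n+1} > L\}
    + L \int_{\{\bar\gamma_n \geq \epsilon\}} \ell_n \, d\mu
    + 2 \int_{\{\bar\gamma_n < \epsilon\}} \min(\gamma_{n+1},L) \, d\mu .
  \end{equation*}
  The first term is controlled by \eqref{eq:dom}. The second is almost surely
  at most $22L\epsilon$ for large $n$, by \prpref{prp:dom} and the
  Borel-Cantelli lemma. For the third, fix $x$ and let $k$ be the last index
  $n \leq N$ with $\bar\gamma_n(x) < \epsilon$, or zero if there is none. Then
  \begin{equation*}
    \sum_{n=1}^N \one\{\bar\gamma_n(x) < \epsilon\} \min(\gamma_{n+1}(x),L)
    \leq \sum_{i=1}^{k} \gamma_i(x) + L \leq \epsilon N + L .
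  \end{equation*}
  The upper limit of the averages is thus at most
  $2\rho + 22L\epsilon + 2\epsilon$ almost surely. Let $\epsilon \to 0$ and then
  $\rho \to 0$ along sequences.
\end{proof}

\section{Conclusion}
\label{sec:conc}

For a tight schedule in a tame space, every heuristic learns every measurable
pattern, with or without noise, and tightness is necessary unless the measure
is purely atomic (\secref{sec:conv:tame}). Over all spaces in which iid
sampling succeeds, the exact condition is \eqref{eq:frugal}
(\secref{sec:conv:general}). For these schedules, the results answer the
questions of \cite{joseph} about noisy labels and valid heuristics. The same
error bound gives online consistency for every measure on a space of
$\sigma$-finite Nagata dimension (\secref{sec:conv:online}).

Three questions are left open.
\begin{enumerate}
\item The heuristic in \prpref{prp:fail} is designed to fail. Do the three
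  heuristics of \cite{joseph} learn all measurable patterns under some
  schedules that are not tight?
\item The constant $c$ in \thmref{thm:main} depends on the pattern and on
  $\epsilon$, so the theorem gives no rate for the error itself. For regular
  patterns, how much can a good heuristic gain over iid sampling?
\item With noisy labels we have let $m \to \infty$. For $m=1$ and a fixed number
  of candidates, what is the sharp analogue of the Cover-Hart bound of twice
  the Bayes risk?
\end{enumerate}

\end{document}
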